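# Generalized Gamma Mixture Models Under Multilooking: Closure and Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synthetic aperture radar (SAR) images are routinely averaged over windows, and the generalized Gamma mixture model (GΓMM) has been fitted both before and after this operation. We ask when the averaged law is exactly a GΓMM, and what it reveals otherwise. Call a component *elementary* if it is Gamma, or inverse Gamma with half-integer shape. Suppose that pixels are independent given their class labels and that every single-class window has positive probability. We prove that if some component is not elementary, the law of the average determines the number of looks, and it is never a GΓMM for two or more looks. We also prove that a convolution of GΓMMs determines its nonelementary factors up to rational multipliers of their Laplace transforms. For almost all parameter values it determines every factor exactly. Finally, averages of independent copies of a GΓMM remain GΓMMs for infinitely many numbers of looks exactly when the mixture consists of Gamma laws with a common scale, or of half-integer inverse Gamma laws. All results concern exact, unquantized laws.

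**Index Terms**

Synthetic aperture radar (SAR), multilooking, generalized Gamma distribution, finite mixture model, identifiability, convolution, Stokes phenomenon.

## I. INTRODUCTION

Multilooking reduces speckle by replacing a window of $L$ pixels with its mean. For Gamma intensities it only changes the parameters, so the histogram cannot distinguish a large $L$ from a large shape parameter. High-resolution scenes call for richer models. Li, Krylov, Fan, Zerubia and Emery [1] proposed finite mixtures of Stacy's generalized Gamma distribution (GΓD) [2] and studied their identifiability. They also averaged an image over $2\times2$ and $4\times4$ windows and fitted a new GΓMM each time. This experiment raises two questions. Can the averaged law really be a GΓMM? If it cannot, does it determine the window size and the original mixture?

Earlier work on sums of GΓD variables, also called $\alpha$-$\mu$ variables, falls into three groups. The first gives exact infinite series [3], [4]. The second approximates the sum by one GΓD or by a mixture [4], [5]. The third, which is closest to ours, finds finite identities. Besides the classical Gamma case, sums of half-integer inverse Gamma variables were treated in [6], [7], and Berg and Vignat [8] proved that these sums are finite mixtures of the same kind. To our knowledge, no converse is available, nor any theorem recovering GΓMM summands from their sum. For general probability laws, factorization under convolution is not unique [9].

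We answer both questions, allowing components with different real powers of either sign.

1. For conditionally independent pixels whose single-class windows have positive probability, one nonelementary component makes $L$ identifiable (Theorem 1).
2. Nonelementary convolution factors are unique up to rational multipliers, and generically unique (Theorem 2). For independent copies of a nonelementary GΓMM, the output law of a positive averaging filter determines both the filter weights, up to order, and the mixture (Corollary 1).
3. For independent copies, the two known families are the only GΓMMs that stay in the model for infinitely many $L$ (Theorem 3).

The proofs compare the exponential behavior of Laplace transforms in two sectors. This idea comes from Écalle's alien derivations [10] and from Ramis's exponential torus and Stokes maps (see [11]). For rational powers the transforms satisfy differential equations of hypergeometric type. Algebraic relations among solutions of such equations were studied by Kolchin [12] in the Bessel case and by Katz [13]. Our version needs no differential equation, so it also covers irrational powers.

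Section II sets up the models, and Section III develops the analytic tools. Section IV proves the main results. Section V gives examples showing the role of the hypotheses, and Section VI concludes.

## II. MODEL FORMULATION

### A. Generalized Gamma Mixtures

The GΓD with parameter $\theta=(\nu,\kappa,\sigma)$ has density

$$
p(x|\theta)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\Big(\frac x\sigma\Big)^{\kappa\nu-1}e^{-(x/\sigma)^\nu},\qquad x>0,
$$

with power $\nu\ne0$, shape $\kappa>0$ and scale $\sigma>0$. A GΓMM is a finite convex combination of distinct such densities with positive weights.

A component is of *Lévy type* if $\nu=-1$ and $\kappa\in\{\frac12,\frac32,\dots\}$. It is *elementary* if it is of Lévy type or $\nu=1$. A GΓMM is elementary if all its components are. Its *block* $(\nu,\sigma)$ is the weighted sum of its components with that power and scale.

Let $V_{\nu,\sigma}$ be the space of functions $P(x)e^{-(x/\sigma)^\nu}$, where $P$ is a finite complex combination of real powers of $x$. This space is stable under $D=d/dx$.

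**Lemma 1:** The sum of the spaces $V_{\nu,\sigma}$ is direct. If $\nu\neq1$, every nonzero polynomial in $D$ is injective on $V_{\nu,\sigma}$.

*Proof:* Consider a vanishing finite sum. Its terms with $\nu>0$ decay faster than every power at infinity. Its terms with $\nu<0$ add up to a convergent series of powers whose exponents decrease to $-\infty$, so this series is zero. The two groups therefore vanish separately. Within each group, the ratio of two different exponentials grows or decays faster than every power, at infinity for $\nu>0$ and at zero for $\nu<0$. Hence each term vanishes.

For injectivity it suffices to consider $D-r$. If $e^{rx}\in V_{\nu,\sigma}$, then $xP'/P=rx+\nu(x/\sigma)^\nu$. The left side is bounded near zero and near infinity, whereas for $\nu\ne1$ the right side is not. ■

In particular, a GΓMM determines its components. This is Theorem 1 of [1]. We include the argument because the proof there uses moments of arbitrarily high positive order, which are finite only for $\nu>0$.

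### B. Multilook Models

We write $F,G,H$ for the Laplace transforms of densities $f,g,h$. The transform of $p(\cdot|\theta)$ is

$$
\varphi_\theta(s)=\frac{\Phi_{\nu,\kappa}(\sigma s)}{\Gamma(\kappa)},\qquad
\Phi_{\nu,\kappa}(s)=|\nu|\int_0^\infty x^{\kappa\nu-1}e^{-x^\nu-sx}\,dx. \tag{1}
$$

An *$L$-look window model* consists of distinct components $\theta_1,\dots,\theta_M$ and random labels $Z_1,\dots,Z_L\in\{1,\dots,M\}$ such that

$$
\Pr(Z_1=\dots=Z_L=m)>0\quad\text{for every }m. \tag{2}
$$

Given the labels, the pixels $X_j$ are independent with densities $p(\cdot|\theta_{Z_j})$. Independent labels, constant labels and strictly positive Markov random fields are all covered. The mean of the pixels has transform

$$
Q\big(\varphi_{\theta_1}(s/L),\dots,\varphi_{\theta_M}(s/L)\big),\qquad Q(y)=E\prod_{j=1}^Ly_{Z_j}. \tag{3}
$$

The polynomial $Q$ is homogeneous of degree $L$ and encodes the law of the class counts. A GΓMM is a one-look window model.

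## III. ANALYTIC STRUCTURE OF THE LAPLACE TRANSFORMS

### A. Continuation and Growth

We work on the Riemann surface $\mathbb L$ of the logarithm. For $\nu\ne1$, put

$$
\rho=\frac{\nu}{\nu-1},\qquad z=s^\rho .
$$

Thus $z\to\infty$ means $s\to0$ if $0<\nu<1$, and $s\to\infty$ otherwise. Asymptotic statements are uniform on closed subsectors. For $\nu<0$, the integral in (1) is defined for every real $\kappa$. The substitution $sx=y^{1/\nu}$ gives

$$
\Phi_{\nu,\kappa}(s)=|\nu|\,s^{-\nu\kappa}\,\Phi_{1/\nu,\nu\kappa}(s^{-\nu}). \tag{4}
$$

The variable $z$ is the same on both sides of (4).

**Lemma 2:** Let $\nu\ne1$, $\kappa>0$ and $\Phi=\Phi_{\nu,\kappa}$.

(a) $\Phi$ continues analytically to $\mathbb L$. On each sector of finite opening, it is bounded as $z\to0$ and is $O(e^{C|z|})$ as $z\to\infty$.

(b) $\Phi(s)\to\Gamma(\kappa)$ as $s\to0$ with $|\arg s|\le\pi$.

(c) If $\nu>1$, then $\Phi$ is entire, and as $s\to\infty$ with $|\arg s|<\pi-\pi/(2\rho)$,

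$$
\Phi(s)\sim\nu\sum_{k\ge0}\frac{(-1)^k}{k!}\Gamma(\nu(\kappa+k))\,s^{-\nu(\kappa+k)}.
$$

(d) If $\nu=-\mu<0$, then $\Phi\sim Cz^{\kappa-1/2}e^{-cz}$ as $z\to\infty$ with $|\arg z|<\pi$, where $C>0$ and $c=(1+\mu)\mu^{-\rho}$. This statement and the continuation to $\mathbb L$ hold for all real $\kappa$.

*Proof:* For $\nu>1$, the integral is entire and $|\Phi(s)|\le\Phi(-|s|)=O(e^{C|z|})$. Rotating the path within $|\arg x|<\pi/(2\nu)$ and applying Watson's lemma gives (c).

For $0<\nu<1$, (a) follows from (4). Integration along $\arg x=-\frac12\arg s$ and dominated convergence give (b).

For $\nu=-\mu$, integrate from $0$ to $r>0$, then along a circular arc to $re^{-i\arg s}$, and then radially to infinity. This gives the continuation. Taking $r=1$ gives the limit $\Gamma(\kappa)$ at zero in every sector. Taking $r=|s|^{-1/(1+\mu)}$ gives the growth bound.

To prove (d), substitute $x=(\mu/s)^{1/(1+\mu)}e^t$. Then

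$$
\Phi=C_0z^\kappa\int_{\mathbb R}e^{-\mu\kappa t-cz\psi(t)}dt
=C_0z^\kappa\int_1^\infty e^{-czw}B(w)\,dw,\qquad
\psi(t)=\frac{\mu e^t+e^{-\mu t}}{1+\mu}.
$$

Here $B=e^{-\mu\kappa t_+}t_+'-e^{-\mu\kappa t_-}t_-'$, where $t_\pm(w)$ are the two real inverses of $\psi$. Near $w=1$ we have $B\sim C_1(w-1)^{-1/2}$ with $C_1>0$.

For complex $t$, the pair $(u,v)=(e^t,e^{-\mu t})$ satisfies $|u|^\mu|v|=1$. If $\psi(t)$ lies in a compact subset of $\{|w|>1\}$, these conditions confine $(u,v)$ to a compact set. On that set $u\ne v$, since $u=v$ would force $|\psi|=1$. Hence $\psi'=\mu(u-v)/(1+\mu)$ is bounded away from zero there. The inverses therefore continue along every path in $\{|w|>1\}$, and so to the half-plane $\operatorname{Re}w>1$.

For large $|w|$, one exponential in $\psi$ dominates, so $|\operatorname{Re}t_\pm|=O(\log|w|)$ and $|\psi'|\asymp|w|$. Thus $B$ grows at most polynomially. Rotating the path within the half-plane and applying Watson's lemma proves (d). ■

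### B. Connection Formulas

Let $A$ be analytic on $\mathbb L$ for large $|z|$, and let $I$ be a compact interval. We say that $A$ has *rate $c$ on $I$* if $e^{cz}A=O(e^{\varepsilon|z|})$ for every $\varepsilon>0$, as $z\to\infty$ with $\arg z\in I$. Rates add under multiplication.

We use Wright's asymptotics for $W(\alpha,\beta;y)=\sum_k y^k/(k!\,\Gamma(\alpha k+\beta))$, in the form given in [14, Theorems 2.1.2 and 2.1.3]. With nonzero constants $C$, as $y\to\infty$,

$$
W(\alpha,\beta;y)\sim CY^{1/2-\beta}e^{(1+1/\alpha)Y},\qquad Y=(\alpha y)^{1/(1+\alpha)}, \tag{5}
$$

for $\alpha>0$ and $|\arg y|<\pi$. Also

$$
W(-\alpha,\beta;-y)\sim CY^{1/2-\beta}e^{-Y},\qquad Y=(1-\alpha)(\alpha^\alpha y)^{1/(1-\alpha)}, \tag{6}
$$

for $0<\alpha<1$ and $|\arg y|<\min\{\pi,\frac32\pi(1-\alpha)\}$.

**Proposition 1:** For each $\nu\ne1$ there are constants $c\ne c'$, compact intervals $I,J$ of length greater than $\pi$, and functions $T=T_{\nu,\kappa}$ analytic on $\mathbb L$, such that for every $\kappa>0$:

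- $\Phi$ has rate $c$ on $I$;
- $\Phi-T$ has rate $c$ on $J$;
- $T$ has rate $c'$ on both $I$ and $J$.

For Lévy-type components, $T=0$. Otherwise,

$$
T\sim Cz^{\kappa-1/2}e^{-c'z}\quad\text{on }I,\qquad C\ne0. \tag{7}
$$

*Proof:* *Case $\nu>1$.* We have $\Phi(s)=\sum_k\Gamma(\kappa+k/\nu)(-s)^k/k!$. By the reflection formula,

$$
T(s):=\Phi(s)-e^{-2\pi i\kappa}\Phi(se^{-2\pi i/\nu})
=2\pi i\,e^{-\pi i\kappa}\,W(-1/\nu,1-\kappa;-se^{-\pi i/\nu}). \tag{8}
$$

Put $\vartheta=\pi\rho/\nu$. By (6), the asymptotic formula in (7) holds with $c'\ne0$ for $|\arg z-\vartheta|\le\pi$, that is, for

$$
\pi-2\pi/\rho\le\arg s\le\pi. \tag{9}
$$

By Lemma 2(c), $\Phi$ is bounded on closed subsectors of $|\arg z|<\vartheta+\pi/2$. Hence $\Phi-T$ is bounded on closed subsectors of $|\arg z-2\vartheta|<\vartheta+\pi/2$. Take $c=0$ and, for small $\delta>0$,

$$
I=\vartheta+[-\tfrac\pi2-2\delta,\tfrac\pi2-\delta],\qquad J=\vartheta+[-\tfrac\pi2+\delta,\tfrac\pi2+2\delta].
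$$

*Case $\nu=-\mu\in(-1,0)$, with $\kappa$ any real number.* Here $\rho<1/2$. Take $c$ from Lemma 2(d), and put $T(s)=\Phi(se^{-2\pi i})$ and $c'=ce^{-2\pi i\rho}$. The asymptotic formula in (7) then holds for $|\arg z-2\pi\rho|<\pi$.

With $t=se^{-\pi i}$, the paths for $\Phi$ and $T$ differ by a Hankel contour. Termwise integration gives

$$
\Phi-T=-2\pi i\mu\,t^{\mu\kappa}\,W(\mu,1+\mu\kappa;-t^\mu). \tag{10}
$$

Apply (5) with $y=t^\mu e^{-\pi i}$. Then $(1+1/\mu)Y=-cz$, so (10) has rate $c$ for $\pi\rho<\arg z<2\pi-\pi\rho$. We can therefore choose

$$
I\subset(2\pi\rho-\pi,\ \pi),\qquad J\subset\big(\pi\rho,\ \min\{2\pi-\pi\rho,\ \pi+2\pi\rho\}\big),
$$

since both open intervals are longer than $\pi$.

*Cases $0<\nu<1$ and $\nu<-1$.* Define $T_{\nu,\kappa}(s)=|\nu|s^{-\nu\kappa}T_{1/\nu,\nu\kappa}(s^{-\nu})$. All assertions transfer through (4). Formulas (8) and (10) also give

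$$
T(s)=\Phi(s)-\Phi(se^{2\pi i})\quad(0<\nu<1),\qquad \Phi-T\ \text{ is entire}\quad(\nu<-1). \tag{11}
$$

*Case $\nu=-1$.* Here $\Phi=2z^\kappa K_\kappa(2z)$, and the formula of Lemma 2(d) extends to $|\arg z|<3\pi/2$ [15]. For noninteger $\kappa$, the series for $K_\kappa$ gives

$$
\Phi=E+S,\qquad E\text{ and }s^{-\kappa}S\text{ real entire},\qquad E(0)=\Gamma(\kappa). \tag{12}
$$

Put $T(s)=(1+e^{2\pi i\kappa})\Phi(se^{-2\pi i})$. By (12), and by continuity at integer $\kappa$, we have $\Phi-T=-e^{2\pi i\kappa}\Phi(se^{-4\pi i})$. Take $c=2$, $c'=-2$, $I=[-\pi/4,5\pi/4]$ and $J=[3\pi/4,9\pi/4]$. The factor $1+e^{2\pi i\kappa}$ vanishes exactly at half-integers. ■

### C. Derivations Attached to the Blocks

**Lemma 3:** If $A_1,\dots,A_n$ have distinct rates $c_j$ on an interval $I$ longer than $\pi$ and $\sum A_j=0$, then every $A_j$ is zero.

*Proof:* Discard the zero terms and suppose that some remain. Choose $\vartheta$ and a small $\delta>0$ such that $I$ contains $[\vartheta-\frac\pi2-\delta,\vartheta+\frac\pi2+\delta]$ and the numbers $\operatorname{Re}(c_je^{i\vartheta})$ are distinct. Let $j=1$ give the least of them.

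The function $e^{c_1z}A_1$ has rate zero and decays exponentially on the ray $\arg z=\vartheta$. Apply the Phragmén–Lindelöf principle on the two adjacent sectors of opening $\frac\pi2+\delta$. It gives uniform exponential decay on $|\arg z-\vartheta|\le\pi/2$. An analytic function that decays exponentially on a closed half-plane is zero, a contradiction. ■

Order the powers other than $1$ as follows: first those in $(0,1)$, decreasing; then those in $(1,\infty)$, increasing; then the negative ones, increasing. Let $\mathcal C$ be a finite set of components, not all elementary. Its *leading power* is the first power of a nonelementary member.

**Proposition 2:** Let $\nu$ be the leading power of $\mathcal C$. There is an integral domain $\mathcal A$ of analytic germs at $z=\infty$ that contains $\mathbb C(s)$ and all $\varphi_\theta$ with $\theta\in\mathcal C$. It carries $\mathbb C(s)$-linear derivations $\Delta_\sigma$, one for each block $(\nu,\sigma)$, such that

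$$
\Delta_\sigma\varphi_\theta=
\begin{cases}T_{\nu,\kappa}(\sigma s)/\Gamma(\kappa),&\theta=(\nu,\kappa,\sigma),\\0,&\theta\text{ in another block},\end{cases}
\qquad \Delta_{\sigma'}\Delta_\sigma\varphi_\theta=0 .
$$

Moreover, with indeterminates $U_\sigma$, the substitution

$$
\varphi_\theta\longmapsto\varphi_\theta+\sum_\sigma U_\sigma\Delta_\sigma\varphi_\theta \tag{13}
$$

preserves every polynomial identity over $\mathbb C(s)$ among these transforms.

*Proof:* Call $\theta=(\nu,\kappa,\sigma)\in\mathcal C$ *active*, and write $T_\theta=T_{\nu,\kappa}(\sigma s)/\Gamma(\kappa)$. By Lemma 2(a) and the choice of order, the other transforms have rate zero on every interval. The only exception is a Lévy-type component when $-1<\nu<0$. We leave such components aside for now.

Let $\mathcal A$ be generated by $\mathbb C(\sqrt s)$, the transforms and the $T_\theta$. By Proposition 1 and Lemma 3, $\mathcal A$ is graded by the rate on $I$. An active $\varphi_\theta$ has degree $c\sigma^\rho$, the function $T_\theta$ has degree $c'\sigma^\rho$, and the other generators have degree zero. Using $\varphi_\theta-T_\theta$ in place of each active $\varphi_\theta$ gives a second grading, by the rate on $J$.

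Multiplication of homogeneous elements by their degree is a derivation. Let $\partial_I$ and $\partial_J$ be the two derivations so obtained. Their difference kills each $T_\theta$ and each generator of the last kind, and for active $\theta$,

$$
(\partial_J-\partial_I)\varphi_\theta=(c'-c)\sigma^\rho\,T_\theta .
$$

The homogeneous parts of a derivation are derivations. Take the part of degree $(c'-c)\sigma^\rho$ in the first grading and divide it by that number. The result is $\Delta_\sigma$.

If $-1<\nu<0$, every element of $\mathcal A$ is $O(e^{C|s|^\rho})$ on each sector, with $\rho<1/2$. By Lemma 3 in the variable $\sqrt s$, the sum $\sum_{\gamma\ge0}e^{-\gamma\sqrt s}\mathcal A$ is direct. A Lévy-type transform is a polynomial in $\sqrt s$ times $e^{-2\sqrt{\sigma s}}$, so it lies in this larger algebra. We replace $\mathcal A$ by that algebra, give the new exponentials degree zero, and let each $\Delta_\sigma$ kill them.

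A product of two of the $\Delta_\sigma$ kills every generator. These derivations therefore commute and are locally nilpotent. Hence $\exp(\sum U_\sigma\Delta_\sigma)$ is a ring homomorphism, and it acts as (13). ■

Different shapes give different powers of $z$ in (7). So if $f$ is a GΓMM with components in $\mathcal C$, then $\Delta_\sigma F\ne0$ exactly when its block $(\nu,\sigma)$ contains a nonelementary component.

## IV. IDENTIFIABILITY AND CLOSURE UNDER MULTILOOKING

### A. Windows with Dependent Labels

**Theorem 1:** Suppose that an $L$-look and an $L'$-look window model give the same law for the mean, and that one of them has a nonelementary component.

(a) Then $L=L'$. In particular, the mean in a window model with $L\ge2$ and a nonelementary component does not follow a GΓMM.

(b) Suppose also that, within each model, all components are nonelementary and lie in distinct blocks. Then the models have the same components and the same law of class counts, up to relabeling.

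*Proof:* Absorb $1/L$ and $1/L'$ into the scales, and apply Proposition 2 to the components of both models. Write the two transforms (3) as $Q(\varphi)=Q'(\varphi')$.

(a) By symmetry, assume that the first model has a nonelementary component in a block $(\nu,\sigma)$ with $\nu$ leading. Then

$$
\Delta_\sigma^LQ(\varphi)=L!\,Q(\Delta_\sigma\varphi). \tag{14}
$$

Among the nonelementary components of this block, take the one of largest shape. Its $L$th power has a positive coefficient in $Q$ by (2). By (7), this term dominates every other term of (14), so (14) is nonzero.

Since $\Delta_\sigma^{L'+1}Q'(\varphi')=0$, we get $L'\ge L$. The second model must also have a nonelementary component in this block, since otherwise $\Delta_\sigma Q'(\varphi')=0$. The same argument then gives $L\ge L'$.

(b) By the proof of (a), the models have the same blocks of leading power. For each such block, (14) now has one term on each side, and (7) shows that the shapes agree. Let $\varphi_1,\dots,\varphi_r$ be these common transforms.

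Under (13) they become algebraically independent over the fraction field of $\mathcal A$, while the other transforms are unchanged. The identity $Q(\varphi)=Q'(\varphi')$ therefore remains true when $\varphi_1,\dots,\varphi_r$ are replaced by indeterminates. Set these to zero. The remaining pure powers still have positive coefficients, so we can repeat the argument. Thus all components agree.

Finally, expand $Q-Q'$ in its first $r$ variables. By the same observation, each coefficient vanishes at the remaining transforms. Induction on the number of powers gives $Q=Q'$. ■

### B. Factorization for Independent Pixels

When a block may contain several components, we need one more step.

**Lemma 4:** In the setting of Proposition 2, let $f,g$ be GΓMMs with components in $\mathcal C$, and let $\Delta=\Delta_\sigma$. If $\Delta F\ne0$ and $F\Delta G=G\Delta F$, then $G/F$ is rational.

*Proof:* The function $\lambda=G/F=\Delta G/\Delta F$ is meromorphic on $\mathbb L$ and real on the positive axis. By Lemma 2(b), it tends to $1$ as $s\to0$ with $|\arg s|\le\pi$. It suffices to show that $\lambda$ is single-valued and grows at most polynomially in this sector. By reflection, a bound in one direction also holds in the conjugate direction. Let $f_0,g_0$ be the blocks $(\nu,\sigma)$ of $f,g$.

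*Case $0<\nu<1$.* By (11), $\Delta F(s)=F_0(s)-F_0(se^{2\pi i})$. For $s>0$, its complex conjugate is $-\Delta F(se^{-2\pi i})$, and likewise for $G$. Conjugating $\Delta G=\lambda\Delta F$ therefore gives $\lambda(se^{-2\pi i})=\lambda(s)$.

By (4), $\Delta F$ and $\Delta G$ are nonzero convergent series in powers of $s$ whose exponents decrease to $-\infty$. Their leading terms give the polynomial bound.

*Case $\nu>1$.* Both $\Delta F$ and $\Delta G$ are entire, so $\lambda$ is single-valued. The asymptotics of $T$ give the bound on the sector (9).

No component has power in $(0,1)$. By Lemma 2(c), (d) and the positivity of the weights, $F\sim Cs^{-a}$ on $|\arg s|\le\pi/2$ for some $C,a>0$. Since $|G|\le1$ there, the bound also holds on this half-plane. This covers all directions if $\nu\ge4/3$.

If $1<\nu<4/3$, then $\rho>4$. For $-\pi+2\pi/\rho\le\arg s\le0$, Lemma 2(c) applies at both $s$ and $se^{2\pi i/\rho}$, and the latter equals $se^{-2\pi i/\nu}$ in $\mathbb C$. Expand $f_0(x)=\sum_\gamma a_\gamma x^{\gamma-1}$. By (8),

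$$
\Delta F\sim\sum_\gamma a_\gamma\Gamma(\gamma)(1-e^{-2\pi i\gamma})s^{-\gamma}.
$$

If every coefficient vanished, we would have $f_0(xe^{2\pi i})=f_0(x)$. This fails as $x\to+\infty$, because $\cos2\pi\nu<1$. So $|\Delta F|$ is bounded below by a power of $|s|$, while $\Delta G$ is bounded. This covers the remaining directions.

*Case $\nu<0$.* In the first grading of Proposition 2, $\Delta F$ and $\Delta G$ have the same degree. Since $c>0$, the parts of $F,G$ of degree $c\sigma^\rho$ are $F_0,G_0$. Comparing degrees in $F\Delta G=G\Delta F$ gives $G_0=\lambda F_0$. Lemma 2(d) now gives the polynomial bound.

If $-1<\nu<0$, then $\Delta F(s)=F_0(se^{-2\pi i})$, so $\lambda(s)=\lambda(se^{-2\pi i})$. If $\nu<-1$, then

$$
\lambda=\frac{G_0-\Delta G}{F_0-\Delta F}
$$

is a ratio of entire functions by (11). The denominator is nonzero by Lemma 3.

It remains to prove single-valuedness for $\nu=-1$. Extend $\Delta$ to the fraction field, where $\Delta\lambda=0$. By (12) and continuity, a component of the block satisfies

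$$
\operatorname{Re}\Delta\varphi_\theta=(1+\cos2\pi\kappa)\,\varphi_\theta\qquad(s>0).
$$

Apply $\Delta$ to $G_0=\lambda F_0$ and take real parts. The equation persists with each weight multiplied by $1+\cos2\pi\kappa$. By iteration and polynomial interpolation, it persists when we keep only the shapes $\kappa\equiv\pm\alpha\pmod1$.

Choose $\alpha\not\equiv\frac12$ that occurs in $f_0$. If $\alpha\equiv0$, then $\Delta\varphi_\theta(s)=2\varphi_\theta(se^{-2\pi i})$ for the retained components, and $\lambda$ is single-valued as before.

Otherwise, put $\zeta=e^{2\pi i\alpha}\ne\pm1$. Using (12), write the parts of $F_0$ and $G_0$ with $\kappa\equiv\pm\alpha$ as $E_\pm+S_\pm$ and $\tilde E_\pm+\tilde S_\pm$. Every $S$-term tends to zero at the origin. The $E$-term of every nonzero part is positive there.

The derivation $\Delta$ sends the sum of the two parts of $F_0$ to $(1+\zeta)(E_++S_-)+(1+\bar\zeta)(E_-+S_+)$, and likewise for $G_0$. Since $\zeta\ne\bar\zeta$,

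$$
\tilde E_++\tilde S_-=\lambda(E_++S_-),\qquad \tilde E_-+\tilde S_+=\lambda(E_-+S_+).
$$

Cross-multiply, and separate the terms according to the factor $\zeta$, $\bar\zeta$ or $1$ that they acquire around the origin. Put $\lambda_0=\tilde E_+/E_+$, $u=\tilde E_--\lambda_0E_-$ and $v=\tilde S_--\lambda_0S_-$. The three equations become

$$
\tilde S_+=\lambda_0S_+,\qquad vE_-=uS_-,\qquad vS_+=uE_+ .
$$

If $E_-(0)>0$, then $E_+E_--S_+S_-\ne0$, so $u=v=0$. If $E_-=S_-=0$, the last equation gives $\tilde E_-(0)=0$, so that part of $G_0$ is absent and again $u=v=0$. In both cases $\lambda=\lambda_0$, which is single-valued. ■

**Theorem 2:** Let $f_1,\dots,f_L$ and $g_1,\dots,g_K$ be GΓMMs with

$$
f_1*\dots*f_L=g_1*\dots*g_K .
$$

(a) There is a bijection between the nonelementary $f_j$ and the nonelementary $g_k$ such that $G/F$ is rational for every matched pair $(f,g)$. The same pairs $(\nu,\sigma)$ with $\nu\ne1$ occur in $f$ and in $g$.

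(b) A matched pair satisfies $f=g$ if $f$ has a component that is alone in its block and has $\nu\notin\mathbb Q$ and $\kappa\nu\notin\mathbb Z+\nu\mathbb Z$.

(c) If every $f_j$ has such a component, then $K=L$ and the $g_k$ are a permutation of the $f_j$. This condition holds for Lebesgue-almost all parameters of the $f_j$.

*Proof:* (a) We treat, more generally, an identity $\Lambda\prod F_j=\prod G_k$ with $\Lambda\ne0$ rational. If some factor is nonelementary, apply (13):

$$
\Lambda\prod_j\Big(F_j+\sum_\sigma U_\sigma\Delta_\sigma F_j\Big)=\prod_k\Big(G_k+\sum_\sigma U_\sigma\Delta_\sigma G_k\Big).
$$

The nonconstant factors are exactly those with a nonelementary component of leading power. They have degree one in the $U_\sigma$. Unique factorization of polynomials over the fraction field of $\mathcal A$ matches them into proportional pairs. By Lemma 4, each ratio is rational. Cancel these pairs, absorb the ratios into $\Lambda$, and repeat until only elementary factors remain.

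For a matched pair, write $G/F=A/B$ with coprime polynomials and $A(0)=B(0)=1$. Laplace inversion gives $B(D)g=A(D)f$ on $(0,\infty)$. By Lemma 1 this holds block by block, and a block with $\nu\ne1$ vanishes in $f$ exactly when it vanishes in $g$.

(b) Write the given block as $f_0=Cx^{a-1}e^{-bx^\nu}$, where $a=\kappa\nu$. Choose polynomials with $uA+vB=1$. Then

$$
f_0=B(D)\big(u(D)g_0+v(D)f_0\big).
$$

Suppose that $B$ has a root $r$, necessarily nonzero. Then some finite sum of powers $P$ satisfies

$$
P'-rP-b\nu x^{\nu-1}P=Cx^{a-1}.
$$

We may keep only the terms of $P$ with exponents in $a+\mathbb Z+\nu\mathbb Z$. None of these exponents is zero. The three terms on the left therefore shift each exponent by the distinct amounts $-1$, $0$ and $\nu-1$, with nonzero multipliers. The largest and smallest resulting exponents differ and cannot cancel, a contradiction. Hence $B=1$ and $g_0=A(D)f_0$.

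Suppose that $A$ has degree $n\ge1$ and leading coefficient $A_n$. Since $\nu$ is irrational, the powers $x^{a-1-n+k\nu}$ in $g_0e^{bx^\nu}$ arise only from $D^n$. For $k=0$, $n-1$ and $n$, their coefficients are $CA_n$ times

$$
(a-1)\cdots(a-n),\qquad n(-b\nu)^{n-1}\Big[a-1+\tfrac12(n-1)(\nu-1)\Big],\qquad(-b\nu)^n .
$$

The first is nonzero. If $\nu>0$, integrability then forces $a>n$, so the bracket is positive. If $\nu<0$, then $a<0$ and the bracket is negative. In both cases the last two coefficients have opposite signs, which is impossible in a mixture. Thus $A=1$.

(c) By (a) and (b), each $f_j$ equals its partner. The transforms of the unmatched $g_k$ then have product $1$, so there are none. The excluded parameters lie in countably many hypersurfaces. ■

**Corollary 1:** Let $X_1,\dots,X_L$ be independent with a common nonelementary GΓMM density $f$. Let $Y_1,\dots,Y_K$ be independent with a common GΓMM density $g$. Let $w$ and $v$ be vectors of positive weights, each summing to one. If $\sum w_jX_j$ and $\sum v_kY_k$ have the same law, then $K=L$, $v$ is a permutation of $w$, and $g=f$.

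*Proof:* By Theorem 2(a), $g$ is nonelementary and $K=L$. Let $\sigma_f$ and $\sigma_g$ be the largest scales of components with $\nu\ne1$. After reordering, $w_j\sigma_f=v_j\sigma_g$ for all $j$. Summing gives $\sigma_f=\sigma_g$, and hence $w=v$.

Now $\lambda=G/F$ is rational and $\prod_j\lambda(w_js)=1$. If $\lambda=1+as^n+\cdots$ with $a\ne0$, the product has coefficient $a\sum w_j^n\ne0$ at $s^n$. So $\lambda=1$. ■

### C. Mixtures That Survive Multilooking

The GΓMM family is invariant under scaling, so the mean of $L$ independent copies is a GΓMM exactly when the convolution power $f^{*L}$ is one.

**Theorem 3:** Let $f$ be a GΓMM.

(a) If its components are all Gamma with a common scale, or all of Lévy type, then $f^{*L}$ is a GΓMM for every $L$.

(b) If $f$ is nonelementary, then $f^{*L}$ is not a GΓMM for any $L\ge2$.

(c) In every other case, $f^{*L}$ is a GΓMM for only finitely many $L$.

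*Proof:* Part (a) is known. The Gamma case is classical. Berg and Vignat [8, Section 4] show that $a^2X+(1-a)^2Y$ is a finite Lévy-type mixture whenever $0<a<1$ and $X,Y$ are independent Lévy-type variables of equal scale. Any two scales arise in this way. Part (b) follows from Theorem 1(a).

For (c), suppose that $H=F^L$ is the transform of a GΓMM $h$. By Theorem 2(a), $h$ is elementary. We show that this is impossible for large $L$.

*Both kinds of component occur in $f$.* Write $F=R+\sum_{\gamma>0}P_\gamma(\sqrt s)e^{-\gamma\sqrt s}$, where $R\ne0$ is the Gamma part and the $P_\gamma$ are nonzero polynomials. Take the least $\gamma$. Comparing coefficients by Lemma 3 shows that $LR^{L-1}P_\gamma(\sqrt s)$ is a polynomial in $\sqrt s$. It is nonzero, but for large $L$ it tends to zero as $s\to+\infty$, a contradiction.

In the remaining cases, $f$ is a Gamma mixture with at least two scales. By Lemma 3, $h$ is also a Gamma mixture.

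*Some shape is not an integer.* Let its scale be $1/r$, and let $1/r'$ be another scale of $f$. Continue $H=F^L$ from the upper half-plane once around $-r$ alone. Then $F$ and $H$ become $F+\eta$ and $H+\eta'$, where $\eta\ne0$ and $\eta'$ are combinations of powers of $s+r$. Both $\eta$ and $\eta'$ are analytic near $-r'$, and

$$
\eta'=(F+\eta)^L-F^L .
$$

Near $-r'$ we have $|F|\asymp|s+r'|^{-m}$ and $|\eta|\asymp|s+r'|^d$, with $m>0$ and $d\ge0$ independent of $L$. Hence $|\eta'|\asymp|s+r'|^{d-m(L-1)}$, which is unbounded for large $L$, a contradiction.

*All shapes are integers.* Then $F$ is rational. Write $F'/F=B/A$ with polynomials satisfying $\deg B<\deg A$. Let $H_1\ne0$ be the principal part of $H$ at one pole. By Lemma 1, the partial fraction expansion of $H$ is its mixture representation. Thus $0\le H_1(s)\le F(s)^L=O(s^{-L})$ as $s\to+\infty$.

Since $AH'-LBH=0$,

$$
AH_1'-LBH_1=-A(H-H_1)'+LB(H-H_1).
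$$

The two sides have no common pole, so they equal a polynomial. For $L\ge\deg A$ the left side tends to zero at infinity, so it vanishes. Then $H_1$ is a constant multiple of $F^L$. This is impossible, because $F$ has a second pole. ■

## V. EXAMPLES AND DISCUSSIONS

### A. Role of the Hypotheses

Theorem 1(a) needs a nonelementary component. The mean of $L$ independent variables with parameter $(1,\kappa,\sigma)$ has parameter $(1,L\kappa,\sigma/L)$. For $(-1,\frac12,\sigma)$, the mean has parameter $(-1,\frac12,L\sigma)$.

The rational multipliers in Theorem 2(a) cannot be removed. For $\frac12<t<2$, let $h_t=C_t(\sqrt x+tx)e^{-\sqrt x}$ be a probability density. Then

$$
f_t:=h_t+h_t'=C_t\Big(\frac1{2\sqrt x}+t-\frac12+\Big(1-\frac t2\Big)\sqrt x+tx\Big)e^{-\sqrt x}
$$

is also a GΓMM, and $F_t=(1+s)H_t$. Hence

$$
f_t*h_u=h_t*f_u ,
$$

and for $t\neq u$ the four nonelementary factors are distinct.

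This identity is a nonzero quadratic relation among four components of one block. Adding a small multiple of it to a quadratic $Q$ with positive coefficients changes the law of the class counts but not the law of the mean. So Theorem 1(b) fails without the hypothesis of distinct blocks.

### B. Mixtures That Survive for a Prescribed Number of Looks

There is no uniform bound on $L$ in Theorem 3(c). For $n\ge2$, put

$$
y=\frac1{1+s},\qquad F=\frac y2\Big(\frac{1+y}2\Big)^{n-1}+\frac12\cdot\frac2{2+s}.
$$

This is the transform of a Gamma mixture with scales $1$ and $\frac12$. We have $\frac{1+y}2\cdot\frac2{2+s}=y$. For $L\le n$, every term in the binomial expansion of $F^L$ is therefore a polynomial in $y$ with nonnegative coefficients and no constant term, except for one multiple of $(2+s)^{-L}$. Thus $f^{*L}$ is a GΓMM for all $L\le n$, although it is not one for large $L$.

### C. Consequences for SAR Modeling

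Rayleigh, Nakagami and nonexponential Weibull laws are nonelementary. If one of them occurs in a window model with $L\ge2$, no GΓMM of any order describes the mean exactly. Under this model, a GΓMM refitted after downsampling, as in [1], is an approximation, and its selected order does not estimate a true number of GΓD components. Model (3) is exact, and under the hypotheses of Theorem 1(b) it identifies the looks, the original classes and the law of their counts.

These statements do not imply that the approximation is poor, and they give no error bound for finite samples. They also do not cover quantization or speckle that remains correlated given the labels, as it does in oversampled products.

## VI. CONCLUSION

For independent copies, common-scale Gamma mixtures and half-integer inverse Gamma mixtures are the only GΓMMs that remain in the model at every number of looks. A single nonelementary component takes a window model out of the GΓMM family as soon as two pixels are averaged, and makes the number of looks identifiable. For independent pixels, the law of the sum determines the nonelementary summands up to rational multipliers, and generically determines all summands. Stability under sampling error and the extension to correlated speckle remain open.
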